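\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{The Cost of Conformal Prediction for Nonlinear PDEs\\ Is the Information They Dissipate}
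\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A surrogate for a time-dependent PDE is calibrated at one time and used at a later one. The laws of the state at these two times can be mutually singular, and exact conformal guarantees have so far relied on linear Gaussian models on coarse grids. We determine how much calibration data is needed for a class of nonlinear parabolic equations that includes the two-dimensional Navier--Stokes, viscous Burgers and Allen--Cahn equations. The initial condition is a Gaussian field conditioned to a bounded invariant set. We prove that, at resolution $\eps$, the state at time $t$ carries asymptotically $\kappa t^{-d/2}\log^{1+d/2}(1/\eps)$ nats, with an explicit $\kappa$ that depends on neither the nonlinearity nor the initial covariance. Conformal prediction has a sharp threshold where the logarithm of the sample size equals the information lost between calibration and test. Above it, a matching procedure with exact finite-sample coverage in function space comes within $O(\eps)$ of the oracle radius for Lipschitz surrogates, without knowing the equation or any likelihood ratio. Below it, no valid calibration rule does. For noisy measurements on $p$ grid points, the same threshold holds for arbitrary surrogates with $\eps=p^{-1/2}$. The cost of refining the grid is therefore quasi-polynomial, uniformly over all future times.
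\end{abstract}

\section{Introduction}

Learned surrogates are often used at times for which no ground truth has been recorded. Conformal prediction (CP) \cite{vovk} turns held-out errors into error bars, but its guarantee needs held-out and test data to be exchangeable. An evolution equation destroys this property by moving the law of its own state.

Stiller, Schneider and H\"ullermeier \cite{stiller} recently asked when coverage at each future time can be guaranteed nonetheless. They showed that for the heat equation the laws at two times are mutually singular. For a drift equation with white-noise data, they showed that the overlap of the discretized laws is exponentially small in the number of grid points. They obtained coverage for linear equations with Gaussian data through weighted conformal prediction (WCP), recommended coarse grids, and left nonlinear equations open.

\paragraph{Why total variation does not settle the question}
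A total variation distance close to one does not say whether a hundred calibration samples will do or whether no number will. Singularity may also be caused by features far below the accuracy of any sensor. The quantity of practical interest is the number of samples needed at a given accuracy. For a nonlinear equation this number is hard to access, since the law of the state is neither Gaussian nor explicit.

\paragraph{Dissipation of information}
A parabolic equation erases fine detail, so the number of states distinguishable at resolution $\eps$ falls over time. Write it as $e^{I_t(\eps)}$. We show that, to leading exponential order, the law at each time is uniform on these states, and that later states are among the earlier ones. A sample taken at time $t_0$ thus resembles a state at time $t$ with probability about $e^{-(I_{t_0}-I_t)}$. This leads to the critical sample size
\begin{equation}\label{eq:law}
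\log n^\ast\;\sim\;I_{t_0}(\eps)-I_t(\eps)\;=\;\kappa\,\big(t_0^{-d/2}-t^{-d/2}\big)\log^{1+d/2}(1/\eps).
\end{equation}

\paragraph{Our contributions}
\begin{enumerate}
\item We find the leading term, with its constant, of the small-ball probabilities of the law of a nonlinear parabolic flow. This includes balls centered at states from later times (Theorem~\ref{thm:info}).
\item We give a procedure with finite-sample coverage in function space for arbitrary dynamics and Lipschitz errors (Proposition~\ref{prop:valid}). It is within $O(\eps)$ of the oracle radius above the threshold \eqref{eq:law}. Below the threshold no valid rule is, even if it knows both laws (Theorem~\ref{thm:function}).
\item For noisy measurements on $p$ grid points, we show that the log-likelihood ratio concentrates at \eqref{eq:law} with $\eps=p^{-1/2}$. For arbitrary surrogates, this value separates oracle bands from infinite bands (Theorems~\ref{thm:ratio} and~\ref{thm:grid}).
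\end{enumerate}

\section{Related work}

\paragraph{CP for PDE surrogates}
Function-space guarantees are available for exchangeable data; see \cite{stent} and the references there. The closest work is \cite{stiller}, whose calibration and test setup we adopt. Adcock, Brugiapaglia and Wang \cite{adcock} prove extrapolation rates for holomorphic operators. Their results concern approximation error and use much more regularity than we ask of a surrogate.

\paragraph{The price of distribution shift}
WCP \cite{tibshirani} needs a likelihood ratio, and the bounds of \cite{barber} need a small total variation distance. For a known ratio, the minimax calibration error is governed by the $\chi^2$ divergence \cite{isaev,pournaderi}, which is infinite for singular laws. Pournaderi \cite{pournaderi} also shows that weighting a compressed input, such as a coarse grid, can lose coverage. Chatterjee and Diaconis \cite{chatterjee} showed that a concentrated log-likelihood ratio gives a sample-size threshold for importance sampling. Theorem~\ref{thm:grid} applies their principle, with a radius taken from conformal risk control \cite{crc}. Our part is to compute the ratio for a nonlinear PDE.

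\paragraph{Metric comparisons of distributions}
Comparing the masses of small balls is an established approach to singular covariate shift in nonparametric learning \cite{kpotufe}. Enlarging a conformal radius to absorb small perturbations is also standard \cite{gendler,aolaritei}. Our procedure combines this enlargement with matching, as used in observational studies \cite{rosenbaum}.

\paragraph{Entropy and backward stability}
For the linear heat equation, Theorem~\ref{thm:info} is essentially the classical computation for an ellipsoid \cite{kolmogorov,kuelbs}. A reduction to that case by a change of measure cannot be expected, given the singularity between the Navier--Stokes and heat evolutions of Gaussian measures proved by Nikov and Tolomeo \cite{nikov}. We use the Dirichlet quotient method of Agmon--Nirenberg \cite{agmon} and Bardos--Tartar \cite{bardos}, which Nickl and Titi \cite{nickl} applied to data assimilation. To keep the sharp constant in the presence of transport, we average the drift along rays by a pseudodifferential conjugation. This device is familiar from Schr\"odinger and damped wave equations \cite{doi,sjostrand}.

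\section{Background}

\subsection{Conformal prediction}

Fix $\alpha\in(0,1)$ and a surrogate $\hat S$ trained on separate data. The prediction set at an input $x$ is a ball of radius $\hat q\in[0,\infty]$ around $\hat S(x)$. A \emph{calibration rule} computes $\hat q$ from $n$ calibration pairs, the predictions of $\hat S$ on them, and the test input. It may be randomized, and it may use unlabeled data or the exact laws of the data. Split CP and WCP with exact or learned weights on the inputs are examples.

A rule is \emph{valid} for a class of surrogates if, for each member, the test error is at most $\hat q$ with probability at least $1-\alpha$. We compare $\hat q$ with the \emph{oracle radius} $q^\ast_\iota$, the $(1-\alpha+\iota)$-quantile of the test error. Here $\iota\in(0,\alpha)$ is fixed and arbitrarily small.

\subsection{Nonlinear parabolic flows}

On the torus $\Omega=(\R/2\pi\mathbb Z)^d$ we consider
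\begin{equation}\label{eq:pde}
\partial_tu=\nu\Delta u+\Pi\big(-b(u)\cdot\nabla u+f(x,u)\big),\qquad u(x,t)\in\R^r,
\end{equation}
with $\nu>0$ and smooth functions $b:\R^r\to\R^d$ and $f:\Omega\times\R^r\to\R^r$. The operator $\Pi$ is the identity, the projection onto mean-zero fields, or, if $r=d\ge2$, the Leray projection onto mean-zero divergence-free fields. We put $r_\ast=r$ in the first two cases and $r_\ast=d-1$ in the last.

Let $A=1-\nu\Delta$ and fix a real $k>d/2$. The state space is $H=\Pi H^k(\Omega;\R^r)$ with norm $\|u\|=\|A^{k/2}u\|_{L^2}$. This norm controls the supremum norm, so a ball in $H$ gives a band on all of $\Omega$. We write $B(z,\eps)$ for closed balls and $S_t$ for the solution operator.

\begin{assumption}[Dissipativity]\label{ass:diss}
Solutions exist for all positive times, and bounded subsets of $H$ have bounded forward orbits. There is $R_0$ such that $S_t$ maps each bounded set into $B(0,R_0)$ for all sufficiently large $t$.
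\end{assumption}

We assume this throughout. It holds for the forced two-dimensional Navier--Stokes equations, the mean-zero viscous Burgers equation in one dimension, and the Allen--Cahn equation, by the usual a priori estimates \cite{temam} and parabolic smoothing. No smallness of the data or the forcing is required.

\section{The cost of CP for nonlinear PDEs}

\subsection{Problem setting}

\paragraph{Initial conditions}
Let $(e_j)$ be an orthonormal basis of $H$ with $Ae_j=\lambda_je_j$ and $\lambda_1\le\lambda_2\le\cdots$. Let $\gamma$ be the law of $\sum_j\sigma_jg_je_j$, where the $g_j$ are independent standard Gaussians and $\sigma_j\asymp j^{-\beta}$ for some $\beta>1/2$. This covers the periodic Mat\'ern fields with samples in $H$. For $R\in(R_0,\infty]$ put
\[
\cO_R=\Big\{a\in H:\ \sup_{s\ge0}\|S_sa\|<R\Big\},\qquad \cP_0=\gamma(\,\cdot\mid\cO_R),\qquad \cP_t=(S_t)_\#\cP_0 .
\]
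The set $\cO_R$ is nonempty, open and forward invariant (Appendix~\ref{app:prelim}). For $R=\infty$ the initial law is $\gamma$ itself. A large finite $R$ discards the rare solutions that ever reach size $R$.

\paragraph{Datasets}
Fix a calibration time $t_0>0$ and a step $\delta>0$. The calibration pairs are $n$ independent copies of $(u(t_0),u(t_0+\delta))$. The test pair is $(u(t),u(t+\delta))$ from an independent trajectory, where $t\ge t_0+\delta$.

\paragraph{Information}
With $v_d$ the volume of the unit ball in $\R^d$ and $\ell=\log(1/\eps)$, define
\begin{equation}\label{eq:info}
\kappa=\frac{r_\ast v_d}{(1+d/2)\,\nu^{d/2}},\qquad I_t(\eps)=\kappa\,t^{-d/2}\ell^{1+d/2},\qquad D_t(\eps)=I_{t_0}(\eps)-I_t(\eps).
\end{equation}

\subsection{Distribution shifts at finite resolution}

Let $\cM_t=S_t(\cO_R)$ be the set of possible states at time $t$. Let $\cN(\cM_t,\eps)$ be the least number of $\eps$-balls that cover it.

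\begin{theorem}\label{thm:info}
Let $R_0<R'<R<\infty$. As $\eps\to0$, the following hold up to errors $o(\ell^{1+d/2})$, uniformly in the indicated variables:
\begin{align}
\log\cN(\cM_t,\eps)&=I_t(\eps), && t\ge t_0,\label{eq:entropy}\\
\log\sup_{z\in H}\cP_t\big(B(z,\eps)\big)&=-I_t(\eps), && t\ge t_0,\label{eq:maxball}\\
\log\cP_{t_0}\big(B(S_ta,\eps)\big)&=-I_{t_0}(\eps), && t\ge t_0+\delta,\ a\in\cO_{R'}.\label{eq:cross}
\end{align}
\end{theorem}
\begin{proof}[Proof sketch:]
We first show that the mean frequency of a difference of two solutions can hardly increase. Two initial conditions that differ only in their first $j$ modes, and end up $\eps$-close, must then start within about $\eps e^{t\lambda_j}$ of each other. Slicing one coordinate at a time bounds the mass of a ball from above. For the lower bound, we let the high modes be typical for $\gamma$ and cancel their effect by steering the low modes. The frequency estimate for the adjoint equation shows that the correction is small. The coarea formula then measures the set of successful corrections. Appendix~\ref{app:info} contains the proof.
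\end{proof}

Statement \eqref{eq:cross} is what makes calibration possible. Future states are atypical at time $t_0$, yet to leading order their neighborhoods have as much calibration mass as any other ball.

\subsection{Coverage guarantees in function space}

Suppose states are observed exactly, and let $\err(u)=\|S_\delta u-\hat S(u)\|$. We assume that $\err$ is $L$-Lipschitz on $\cO_R$ for a known $L$. For finite $R$, every Lipschitz surrogate satisfies this with some $L$. Without a condition of this kind, singularity would leave the test errors unrelated to the calibration errors.

Like the method of \cite{stiller}, our procedure uses unlabeled snapshots. It takes independent states $X_1,\dots,X_{m_0}\sim\cP_{t_0}$, of which the first $n$ are labeled, and $U_1,\dots,U_{m_1}\sim\cP_t$, of which $U=U_{m_1}$ is the test input.

\paragraph{Matched CP with tolerance $\eps$}
\begin{enumerate}
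\item Shuffle the two lists independently. Using only the shuffled lists, compute a maximum matching among the pairs $(X_i,U_j)$ with $\|X_i-U_j\|\le\eps$.
\item Let $K$ be the number of matched labeled states and $K_\alpha=\lceil(1-\alpha)(K+1)\rceil$. If $U$ is unmatched or $K_\alpha>K$, return $\hat q=\infty$.
\item Otherwise return $L\eps$ plus the $K_\alpha$-th smallest error among the matched labeled states.
\end{enumerate}

\begin{proposition}\label{prop:valid}
For any two laws in place of $\cP_{t_0}$ and $\cP_t$, any $L$-Lipschitz error, and all $n,m_0,m_1,\eps$, matched CP satisfies $\Prob(\err(U)\le\hat q)\ge1-\alpha$.
\end{proposition}
\begin{proof}[Proof sketch:]
Given the matching, the partner of $U$ and the labeled states are drawn uniformly from the same finite population. See Appendix~\ref{app:valid}.
\end{proof}

Validity thus needs no model of the dynamics. The PDE decides when the radius is informative.

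\begin{theorem}[Threshold in function space]\label{thm:function}
Fix $\eta\in(0,1)$ and let $\eps\to0$. All limits are uniform in $t\ge t_0+\delta$ and in the surrogate.
\begin{enumerate}
\item[(a)] Let $R\le\infty$ and $\log n\ge(1+\eta)D_t(\eps)$. Take $m_0\ge\max\{n,e^{(1+\eta)I_{t_0}(\eps)}\}$ and $m_1=\lceil m_0(\log n)/n\rceil$. Then matched CP satisfies
\[
\Prob\big(\hat q\le q^\ast_\iota+2L\eps\big)\to1 .
\]
Moreover, the radius $\max_{i\le n}\err(X_i)+L\eps$, which uses no unlabeled data, has coverage tending to one.
\item[(b)] Let $R<\infty$ and $\log n\le(1-\eta)D_t(\eps)$. Consider any calibration rule that is valid for all surrogates with $L$-Lipschitz error. For every surrogate with $(L/2)$-Lipschitz error,
\[
\Prob\big(\hat q\ge\err(U)+L\eps/2\big)\ge1-\alpha-o(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch:]
By \eqref{eq:maxball} and \eqref{eq:cross}, the test mass of a small cell exceeds the nearby calibration mass by a factor of at most $e^{(1+o(1))D_t}$. Hence almost all test states can be matched. Conversely, by \eqref{eq:entropy} and \eqref{eq:maxball}, the $\eps$-neighborhood of $\cM_t$ has calibration mass at most $e^{-(1+o(1))D_t}$. An error placed there goes unseen. See Appendix~\ref{app:function}.
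\end{proof}

Part (b) applies even to a perfect surrogate, whose oracle radius is zero. Solving for $\eps$, the smallest excess radius that $n$ labeled pairs can guarantee is
\begin{equation}\label{eq:rate}
\exp\bigg(-(1+o(1))\Big(\frac{\log n}{\kappa\,(t_0^{-d/2}-t^{-d/2})}\Big)^{2/(d+2)}\bigg).
\end{equation}
Since $D_t<I_{t_0}$, a single calibration set with $\log n\ge(1+\eta)I_{t_0}(\eps)$ serves at each future time.

\begin{remark}[Reversing time]\label{rem:reverse}
If $R<\infty$ and the test time satisfies $0<t<t_0$, no sample size removes the excess radius. For each $\iota>0$ there is $\eps>0$ such that the probability in Theorem~\ref{thm:function}(b) is at least $1-\alpha-\iota$ for all $n$. The proof is at the end of Appendix~\ref{app:function}.
\end{remark}

\subsection{Dependence on the grid}

Now suppose both states of each pair are measured on the uniform grid with $p$ points. Every measurement has independent centered Gaussian noise of fixed variance $\varsigma^2>0$. Let $P$ and $Q$ be the laws of the measured calibration and test pairs $Z=(X,Y)\in\R^{rp}\times\R^{rp}$, with input marginals $P_X$ and $Q_X$. The surrogate is now an \emph{arbitrary} measurable map, and $\err(x,y)=\|y-\hat S(x)\|_\infty$.

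\begin{theorem}\label{thm:ratio}
Let $R<\infty$ and $Z=(X,Y)\sim Q$. As $p\to\infty$,
\[
\frac{\log(dQ/dP)(Z)}{D_t(p^{-1/2})}\to1\qquad\text{and}\qquad\frac{\log(dQ_X/dP_X)(X)}{D_t(p^{-1/2})}\to1
\]
in probability, uniformly in $t\ge t_0+\delta$.
\end{theorem}
\begin{proof}[Proof sketch:]
The measurements locate a smooth state to within $p^{-1/2+o(1)}$. Up to a common factor, each density is therefore about the mass of a ball of that radius, which Theorem~\ref{thm:info} provides. See Appendix~\ref{app:ratio}.
\end{proof}

For $n\ge2$, clip the weights at $\Gamma=n/\log n$. Put $w=\min\{dQ/dP,\Gamma\}$ and $\alpha'=\alpha-(1-\E_Pw)$, and define
\begin{equation}\label{eq:wcp}
\hat q=\inf\Big\{q\ge0:\ \Gamma+\sum_{i=1}^nw(Z_i)\ind\{\err(Z_i)>q\}\le(n+1)\alpha'\Big\},\qquad\inf\emptyset=\infty .
\end{equation}

\begin{theorem}[Threshold on a grid]\label{thm:grid}
The rule \eqref{eq:wcp} is valid for all surrogates and all $n\ge2$, $p$ and $t$. Fix $\eta\in(0,1)$ and let $p\to\infty$. Uniformly in $t\ge t_0+\delta$ and in the surrogate:
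\begin{enumerate}
\item[(a)] If $R\le\infty$ and $\log n\ge(1+\eta)D_t(p^{-1/2})$, then $\Prob(\hat q\le q^\ast_\iota)\to1$. The unweighted radius $\max_{i\le n}\err(Z_i)$ has coverage tending to one.
\item[(b)] If $R<\infty$ and $\log n\le(1-\eta)D_t(p^{-1/2})$, then every calibration rule that is valid for all surrogates returns an infinite radius with probability at least $1-\alpha-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch:]
Above the threshold, clipping discards a vanishing mass and the weighted sum concentrates. Below it, the test input lies in a set that no calibration input visits. See Appendix~\ref{app:grid}.
\end{proof}

\section{Examples}

\paragraph{Navier--Stokes}
In two dimensions $\kappa=\pi/(2\nu)$. For every viscosity and every smooth forcing, the critical sample size on a noisy grid satisfies
\[
\log n^\ast\sim\frac{\pi}{8\nu}\Big(\frac1{t_0}-\frac1t\Big)(\log p)^2 .
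\]
Half of the exponent needed for an unlimited horizon is spent on reaching $t=2t_0$. Calibrating twice as late halves the exponent for an unlimited horizon.

\paragraph{The role of measurement noise}
Take the mean-zero heat equation with $R=\infty$, and observe its first $p$ modes exactly. With $h_j=(t-t_0)(\lambda_j-1)$, the log-likelihood ratio at a test input is distributed as $\sum_{j\le p}[h_j-\frac12g_j^2(1-e^{-2h_j})]$. For fixed $t$ this has order $p^{1+2/d}$, in line with the rapid deterioration found in \cite{stiller}. Any fixed amount of measurement noise lowers the sufficient value of $\log n$ to order $(\log p)^{1+d/2}$.

\section{Limitations}

Our coverage guarantees for matched CP and for \eqref{eq:wcp} hold in finite samples, but the thresholds are asymptotic. Their error terms depend on the nonlinearity and may decay slowly at high Reynolds number. We report no experiments. Sufficiency is proved for Gaussian initial laws with or without conditioning, while necessity is proved only for finite $R$, however large. Matched CP needs a Lipschitz bound, and we claim optimality only for its number of labeled pairs. The rule \eqref{eq:wcp} needs the likelihood ratio, although the unweighted maximum does not. The analysis is restricted to periodic domains, scalar viscosity and $t_0>0$.

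\section{Discussion}

For the equations considered here, mutual singularity is compatible with exact and informative coverage at every future time. The obstacle is a sample-size requirement, and its logarithm is the information dissipated since calibration. To leading order this information is the same as for the heat equation, even though the laws themselves differ. The formula also shows how to lower the cost: accept a larger tolerance, or calibrate later. An open problem is to find the next term in \eqref{eq:law}, through which the nonlinear dynamics should enter.

\appendix

\section{Estimates for the flow}

\subsection{Standard facts}\label{app:prelim}

Write $\|u\|_{\pm1}=\|A^{\pm1/2}u\|$, with corresponding spaces $H_{\pm1}$. Let $\pi_j$ be the orthogonal projection onto $E_j=\operatorname{span}(e_1,\dots,e_j)$. Counting lattice points gives $N(\lambda):=\#\{j:\lambda_j\le\lambda\}\sim r_\ast v_d(\lambda/\nu)^{d/2}$. Hence, locally uniformly in $t>0$,
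\begin{equation}\label{eq:weyl}
\sum_j(\ell-t\lambda_j)_+=\int_0^\ell N(s/t)\,ds=I_t(\eps)+o(\ell^{1+d/2}).
\end{equation}
Multiplying $\eps$ by a constant changes $I_t(\eps)$ by $o(\ell^{1+d/2})$, and $I_t(\eps^c)=c^{1+d/2}I_t(\eps)$.

Since $k>d/2$, multiplication by an element of $H^k$ is bounded on $H^k$ and on $H^{k-1}$. Thus \eqref{eq:pde} has the form $u'+Au=F(u)$, where $F:H\to H_{-1}$ is smooth with derivatives bounded on bounded sets. We use the following standard consequences (\cite[Ch.~3]{henry}, \cite[Chs.~15, 17]{taylor}). For $0<\tau<T$, uniformly for $a$ in a bounded set:
\begin{itemize}
\item $S_t$ is twice continuously differentiable at $a$, with both derivatives bounded for $t\le T$;
\item $\int_0^T\|S_sa\|_1^2\,ds$ is bounded;
\item each space-time derivative of $S_sa$ is bounded for $s\ge\tau$.
\end{itemize}
Call a set \emph{smooth} if it is bounded in every Sobolev space. For $R<\infty$ and $\tau>0$, the set $\cM_\tau$ is smooth.

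On a bounded set, the function $\max\{R_0,\sup_s\|S_sa\|\}$ is unchanged if $s$ is restricted to a suitable compact interval. It is therefore Lipschitz there. It follows that $\cO_R$ is open and contains a uniform neighborhood of $\cO_{R'}$ whenever $R_0<R'<R$. It is nonempty because every orbit enters it, so $\gamma(\cO_R)>0$. It is forward invariant by definition, so $\cM_t$ decreases with $t$.

\subsection{The frequency of a perturbation}

For $w\ne0$, let $\Lambda(w)=\|w\|_1^2/\|w\|^2\in[1,\infty]$ be its Dirichlet quotient.

\begin{lemma}\label{lem:freq}
Fix a bounded set $\mathcal B\subset H$, $T>0$ and $\eta\in(0,1/2)$. There is $C$ with the following property. Let $0<t\le T$ and $a,a'\in\mathcal B$, and let $(w_0,w_1)$ be one of the pairs
\[
(a-a',\ S_ta-S_ta'),\qquad(h,\ DS_t(a)h),\qquad(\phi,\ DS_t(a)^\ast\phi),
\]
where $h,\phi\in H$ and $w_0\ne0$. Then $w_1\ne0$ and
\begin{gather}
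\Lambda(w_1)\le(1+\eta)\Lambda(w_0)+C,\label{eq:mono}\\
(1-\eta)t\Lambda(w_1)-C\le\log\frac{\|w_0\|}{\|w_1\|}\le(1+\eta)t\Lambda(w_0)+C.\label{eq:decay}
\end{gather}
\end{lemma}

\begin{proof}
The constants $C_0,C_1$ below depend only on the equation, $\mathcal B$ and $T$. The constant $C$ may also depend on $\eta$. Put $\tau=\eta$.

\paragraph{Reduction to a linear equation}
In each case $w_0=w(0)$ and $w_1=w(t)$ for a solution of $w'+Aw=V(s)w$ with the following two properties.
\begin{enumerate}
\item[(V1)] $\|V(s)w\|\le C_0\|w\|_1+\Theta(s)\|w\|$, where $\int_0^t\Theta^2\le C_0$.
\item[(V2)] On $[\tau,t-\tau]$, the function $W=A^{k/2}w$ satisfies $\|\partial_sW+AW+\mathbf b\cdot\nabla W\|_{L^2}\le C\|W\|_{L^2}$. Here $\mathbf b(s,x)$ is a real vector field with $|\mathbf b|\le C_0$, and each of its derivatives is bounded in terms of $\tau$.
\end{enumerate}
Indeed, let $u=S_sa$ and $\tilde u=S_sa'$, with $\tilde u=u$ in the second case. In the first two cases the mean value formula gives $Vw=\Pi(-b(u)\cdot\nabla w+cw)$. The matrix $c$ is affine in $\nabla\tilde u$, with coefficients that are smooth functions of $(x,u,\tilde u)$. So $\|b(u)\|_{H^k}$ and $\|c\|_{H^{k-1}}$ are bounded, and $\|c\|_{H^k}\lesssim1+\|\tilde u\|_1$. This proves (V1). For $s\ge\tau$ the coefficients are smooth. Conjugating the scalar operator $b(u)\cdot\nabla$ by $A^{k/2}$, or commuting it with $\Pi$, produces only terms of order zero. This proves (V2) with $\mathbf b=b(u)$.

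In the third case the operator is $V(t-s)^\ast$, with $V$ from the second case. Since $V:H\to H_{-1}$ is uniformly bounded, so is $V^\ast:H_1\to H$, which gives (V1). Integration by parts gives (V2) with $\mathbf b(s)=-b(u(t-s))$.

\paragraph{A rough bound}
By (V1) and parabolic regularity, $w(s)\in H_1$ for $s>0$, and $Aw$ and $w'$ are square integrable in $H$ from any time at which $w\in H_1$. While $w\ne0$, put $e=w/\|w\|$ and $\Lambda(s)=\Lambda(w(s))$. Then
\begin{align*}
(\log\|w\|)'&=-\Lambda+\langle Ve,e\rangle,\\
\Lambda'&=-2\|(A-\Lambda)e\|^2+2\langle(A-\Lambda)e,Ve\rangle\le\tfrac12\|Ve\|^2\le C_0^2\Lambda+\Theta^2 .
\end{align*}
Also $|\langle Ve,e\rangle|\le C_0\sqrt\Lambda+\Theta\le\eta\Lambda+C+\Theta$. For $s\le s'$ we obtain
\begin{gather}
\Lambda(s')\le e^{C_1(s'-s)}\big(\Lambda(s)+C_1\big),\label{eq:rough}\\
\Big|\log\frac{\|w(s)\|}{\|w(s')\|}-\int_s^{s'}\Lambda\Big|\le\eta\int_s^{s'}\Lambda+C.\label{eq:int}
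\end{gather}
In particular, $w$ never vanishes. It remains to remove the exponential factor in \eqref{eq:rough}.

\paragraph{Averaging the drift}
We work on $[\tau,t-\tau]$, with norms and inner products in complex $L^2$. We use the composition rule, $L^2$ boundedness and G\aa rding's inequality for pseudodifferential operators with symbols in $S^j_{1,0}$ \cite[Ch.~7]{taylor}. All symbols below range over bounded sets, so the constants are uniform.

Let $\rho=8C_0/\eta$ and $\omega=\xi/|\xi|$. Let $\chi$ be smooth and real, zero near the origin and one outside the unit ball. For $\mu\ge1$ define the real symbols
\begin{align*}
q(s,x,\xi)&=\frac{\chi(\xi/\mu)}{2\nu}\int_0^\rho\Big(1-\frac y\rho\Big)\,\mathbf b(s,x+y\omega)\cdot\omega\,dy,\\
\bar b(s,x,\xi)&=\frac{\chi(\xi/\mu)}{\rho}\int_0^\rho\mathbf b(s,x+y\omega)\cdot\xi\,dy,
\end{align*}
of orders $0$ and $1$. Inside the integrals, $\omega\cdot\nabla_x$ acts as $\partial_y$. Integrating in $y$ therefore gives, for $|\xi|\ge\mu$,
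\begin{equation}\label{eq:symbols}
2\nu\,\xi\cdot\nabla_xq+\mathbf b\cdot\xi=\bar b,\qquad|2\nu\,\xi\cdot\nabla_x\bar b|\le\frac{4C_0\nu|\xi|^2}{\rho}=\frac\eta2\nu|\xi|^2 .
\end{equation}
Put $G=\Op(e^q)$, and let $\bar B$ be the symmetric part of $\Op(\bar b)$. The symbols $e^{\pm q}$ and $\mu\nabla_\xi e^{\pm q}$ are bounded in $S^0_{1,0}$ uniformly in $\mu$. Hence $\Op(e^{-q})G-\mathrm{Id}$ has norm $O(1/\mu)$. Fix $\mu$ so that this norm is at most $1/2$. Then $v=GW$ satisfies
\begin{equation}\label{eq:equiv}
C^{-1}\|W\|_{L^2}\le\|v\|_{L^2}\le C\|W\|_{L^2}.
\end{equation}

The commutator $[G,A]$ has principal symbol $2i\nu(\xi\cdot\nabla_xq)e^q$. By the identity in \eqref{eq:symbols}, the operator $G(A+\mathbf b\cdot\nabla)-(A+i\bar B)G$ has order zero. So does $\partial_sG$. With (V2) and \eqref{eq:equiv}, this gives
\[
\partial_sv+Av+i\bar Bv=\mathcal R,\qquad\|\mathcal R\|_{L^2}\le C\|v\|_{L^2}.
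\]
The principal symbol of $i[A,\bar B]$ is $2\nu\,\xi\cdot\nabla_x\bar b$. G\aa rding's inequality for $\eta A\pm i[A,\bar B]$ and the bound in \eqref{eq:symbols} yield
\[
|\langle i[A,\bar B]v,v\rangle|\le\eta\langle Av,v\rangle+C\|v\|_{L^2}^2 .
\]
Put $\tilde e=v/\|v\|_{L^2}$ and $\tilde\Lambda=\langle A\tilde e,\tilde e\rangle$. As $\bar B$ is symmetric, $|(\log\|v\|_{L^2})'+\tilde\Lambda|\le C$ and
\[
\tilde\Lambda'\le-2\|(A-\tilde\Lambda)\tilde e\|_{L^2}^2+|\langle i[A,\bar B]\tilde e,\tilde e\rangle|+C\|(A-\tilde\Lambda)\tilde e\|_{L^2}\le\eta\tilde\Lambda+C.
\]
Thus $\tilde\Lambda(s')\le e^{\eta T}\tilde\Lambda(s)+C$ for $s\le s'$ in $[\tau,t-\tau]$.

\paragraph{Returning to the original norm}
By \eqref{eq:equiv}, the logarithms of the norms of $v$ and $w$ differ by a bounded amount. On an interval $J\subset[\tau,t-\tau]$ of length $\tau$, \eqref{eq:int} therefore shows that the averages $\Lambda_J$ and $\tilde\Lambda_J$ satisfy $|\tilde\Lambda_J-\Lambda_J|\le\eta\Lambda_J+C$.

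Let $0\le s\le s'\le t$ with $s'-s\ge4\tau$. Take $J=[s+\tau,s+2\tau]$ and $J'=[s'-2\tau,s'-\tau]$. Using \eqref{eq:rough} at both ends,
\[
\Lambda(s')\le e^{2C_1\tau}\Lambda_{J'}+C\le\frac{e^{2C_1\tau+\eta T}}{1-\eta}\tilde\Lambda_J+C\le e^{4C_1\tau+\eta T}\,\frac{1+\eta}{1-\eta}\,\Lambda(s)+C.
\]
If $s'-s<4\tau$, the final bound follows directly from \eqref{eq:rough}. The factor is $1+O(\eta)$. Running the argument with a smaller $\eta$ gives $\Lambda(s')\le(1+\eta)\Lambda(s)+C$ for all $s\le s'$, and hence \eqref{eq:mono}. Inserting this bound into \eqref{eq:int} on $[0,t]$, and decreasing $\eta$ again, gives \eqref{eq:decay}.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:info}}\label{app:info}

\begin{lemma}\label{lem:upper}
Let $R<\infty$. Uniformly in $z\in H$ and locally uniformly in $t>0$,
\[
\log\gamma\{a:\|a\|\le R,\ \|S_ta-z\|\le\eps\}\le-I_t(\eps)+o(\ell^{1+d/2}).
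\]
\end{lemma}

\begin{proof}
Let $m=N(\ell/t)$ and fix all coordinates of $a$ after the $m$th. The remaining slice of the event is a compact set $K_1\subset\R^m$. Let $K_j$ be its projection onto coordinates $j,\dots,m$.

If two points of $K_1$ agree in coordinates $j+1,\dots,m$, their difference lies in $E_j$ and has Dirichlet quotient at most $\lambda_j$. By \eqref{eq:decay}, its norm is at most $d_j=2\eps e^{(1+\eta)t\lambda_j+C}$. So every section of $K_j$ in direction $j$ has length at most $d_j$. Fubini's theorem gives $\vol(K_j)\le d_j\vol(K_{j+1})$ for $j<m$, and $\vol(K_m)\le d_m$. Thus $\vol(K_1)\le\prod_{j\le m}d_j$.

The first $m$ coordinates are independent of the rest and have density at most $\prod_{j\le m}\sigma_j^{-1}=e^{O(m\log m)}$. The logarithm of the probability is therefore at most
\[
-\sum_{j\le m}(\ell-t\lambda_j)+\eta m\ell+O(m\log m).
\]
Since $m=O(\ell^{d/2})$ and $\eta$ is arbitrary, \eqref{eq:weyl} finishes the proof.
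\end{proof}

\begin{lemma}\label{lem:lower}
Fix $t>0$ and $\rho\in(0,1]$. Uniformly for $x$ in a smooth subset of $H$,
\[
\log\gamma\{a\in B(x,\rho):\ \|S_ta-S_tx\|\le\eps\}\ge-I_t(\eps)-o(\ell^{1+d/2}).
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/2)$, take $\eps$ small depending on $\eta$, and put
\[
\lambda=\frac{(1+3\eta)\ell}t,\quad m=N(\lambda),\quad M=N((1+3\eta)\lambda),\quad\theta=e^{-(1+2\eta)t\lambda},\quad K=\sqrt{\frac{1+3\eta}\eta}.
\]
Markov's inequality, applied to the squared coordinates of $w$, shows that for every $y>0$,
\begin{equation}\label{eq:markov}
\Lambda(w)\le(1+2\eta)y\quad\Longrightarrow\quad\|w\|\le K\|\pi_{N((1+3\eta)y)}w\|.
\end{equation}
Define $\Psi=\pi_mS_t$. For $a\in B(x,\rho)$, let $T_a:E_M\to E_m$ be the restriction of $D\Psi(a)$.

\paragraph{Reduction to finitely many outputs}
We claim that for $a\in B(x,\rho)$,
\begin{equation}\label{eq:reduce}
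\|\Psi(a)-\Psi(x)\|\le\theta\sigma_M\quad\Longrightarrow\quad\|S_ta-S_tx\|\le\eps .
\end{equation}
Suppose that $w=S_ta-S_tx$ has norm larger than $\eps$. Then \eqref{eq:decay} gives $(1-\eta)t\Lambda(w)\le\ell+C$, so $\Lambda(w)\le(1+2\eta)\ell/t$. By \eqref{eq:markov}, $\|w\|\le K\theta\sigma_M<\eps$, a contradiction.

\paragraph{A right inverse}
Let $0\ne\phi\in E_m$ and $\psi=DS_t(a)^\ast\phi$, so that $T_a^\ast\phi=\pi_M\psi$. By \eqref{eq:mono}, $\Lambda(\psi)\le(1+2\eta)\lambda$. Then \eqref{eq:markov} and \eqref{eq:decay} give
\[
\|T_a^\ast\phi\|\ge K^{-1}\|\psi\|\ge K^{-1}e^{-(1+\eta)t\lambda-C}\|\phi\|\ge\theta\|\phi\|.
\]
Hence $T_a$ has the right inverse $T_a^+=T_a^\ast(T_aT_a^\ast)^{-1}$. It satisfies
\begin{equation}\label{eq:inverse}
\|T_a^+\|\le\theta^{-1},\qquad\|T_a^+D\Psi(a)h\|\le K\|h\|\quad\text{for all }h\in H.
\end{equation}
To see the second bound, take $\phi=(T_aT_a^\ast)^{-1}D\Psi(a)h$. The vector in question is $T_a^\ast\phi$, and
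\[
\|T_a^\ast\phi\|^2=\langle D\Psi(a)h,\phi\rangle=\langle h,\psi\rangle\le K\|h\|\,\|T_a^\ast\phi\|.
\]

\paragraph{Steering the low modes}
Let $\varrho=\sqrt M\sigma_M$, which tends to zero. We have $\sum_{j>M}\sigma_j^2=O(\varrho^2)$. So, for a suitable $C$, the tail $y=(1-\pi_M)a$ of a draw from $\gamma$ has norm at most $C\varrho$ with probability at least $1/2$. Fix such a $y$. Since $x$ lies in a smooth set, $h=y-(1-\pi_M)x$ has norm $O(\varrho)$.

For $\zeta\in E_m$ with $\|\zeta\|\le\theta\sigma_M$, solve
\[
a'(s)=h+T_{a(s)}^+\big(\zeta-D\Psi(a(s))h\big),\qquad a(0)=x .
\]
The vector field is locally Lipschitz. By \eqref{eq:inverse}, its norm is at most $(1+K)\|h\|+\sigma_M=O(\varrho)$. The solution therefore exists on $[0,1]$ and stays in $B(x,\rho/2)$. Along it, $\frac d{ds}\Psi(a(s))=\zeta$ and $(1-\pi_M)a'(s)=h$. Its endpoint $a_\zeta$ thus satisfies
\begin{equation}\label{eq:steer}
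(1-\pi_M)a_\zeta=y,\qquad\Psi(a_\zeta)=\Psi(x)+\zeta,\qquad\|a_\zeta-x\|=O(\varrho).
\end{equation}

\paragraph{The size of a fiber}
Let $C_2\ge1$ bound $D^2\Psi$ on $B(x,\rho)$. Put $\theta'=\theta/(4C_2)$ and $T=T_{a_\zeta}$. For $z\in\ker T$ with $\|z\|\le\theta'$, consider the map
\[
v\longmapsto v-T^+\big(\Psi(a_\zeta+z+v)-\Psi(a_\zeta)\big)
\]
on the ball of radius $\theta'$ in $E_M\cap(\ker T)^\perp$. Its derivative has norm at most $2\theta'C_2/\theta=1/2$. Its value at zero has norm at most $C_2\theta'^2/(2\theta)=\theta'/8$. It therefore has a fixed point $v$, and $\Psi(a_\zeta+z+v)=\Psi(a_\zeta)$ because $T^+$ is injective.

Let $\mathcal V=(y+E_M)\cap B(x,C\varrho)$, with $C$ large enough that $\mathcal V$ contains all the points just constructed. We have shown that the orthogonal projection of $\mathcal V\cap\Psi^{-1}(\Psi(x)+\zeta)$ onto $\ker T$ contains a ball of radius $\theta'$. Projections do not increase Hausdorff measure. Hence this fiber has $(M-m)$-dimensional measure at least $v_{M-m}\theta'^{M-m}$.

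\paragraph{Integrating over the fibers}
If $\pi_{j-1}DS_t(a)h=0$ and $h\ne0$, then $\Lambda(DS_t(a)h)\ge\lambda_j$. By \eqref{eq:decay} and the min-max principle, the $j$th singular value of $DS_t(a)$ is at most $e^{-(1-\eta)t\lambda_j+C}$. The same bound holds for $T_a$. Its Jacobian therefore obeys
\[
\sqrt{\det T_aT_a^\ast}\le J:=\exp\Big(Cm-(1-\eta)t\sum_{j\le m}\lambda_j\Big).
\]
Let $\mathcal V'=\{a\in\mathcal V:\|\Psi(a)-\Psi(x)\|\le\theta\sigma_M\}$. By the coarea formula, the integral of the Jacobian over $\mathcal V'$ equals the integral over $\zeta$ of the measures of the fibers. Thus
\[
J\vol(\mathcal V')\ge v_m(\theta\sigma_M)^m\,v_{M-m}\theta'^{M-m}=\theta^Me^{-O(M\log M)}.
\]
For $a\in\mathcal V$ we have
\[
\sum_{j\le M}\frac{a_j^2}{\sigma_j^2}\le2\sum_j\frac{x_j^2}{\sigma_j^2}+\frac{2C^2\varrho^2}{\min_{j\le M}\sigma_j^2}=O(M).
\]
So the Gaussian density of the first $M$ coordinates is at least $e^{-O(M)}$ on $\mathcal V$. Integrating over $y$ and using \eqref{eq:reduce}, the logarithm of the probability in the lemma is at least
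\[
-(1+2\eta)(1+3\eta)M\ell+(1-\eta)t\sum_{j\le m}\lambda_j-O(M\log M).
\]
Both $m$ and $M$ equal $(1+O(\eta)+o(1))N(\ell/t)$. By \eqref{eq:weyl}, the last display is at least $-I_t(\eps)-(O(\eta)+o(1))\ell^{1+d/2}$, where the constant in $O(\eta)$ depends only on $d,\kappa,t$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
The measure $\cP_0$ is a constant multiple of the restriction of $\gamma$ to $\cO_R\subset B(0,R)$. So Lemma~\ref{lem:upper} gives the upper bound in \eqref{eq:maxball} for $t\in[t_0,T]$. For $t>T$, the trivial bound $\cP_t\le1$ has error at most $\kappa T^{-d/2}\ell^{1+d/2}$. As $T$ is arbitrary, the upper bound is uniform in $t\ge t_0$.

Next let $0<\tau<t$. Then $\cM_t=S_{t-\tau}(\cM_\tau)$, and $\cM_\tau$ is smooth. Take an $\eps$-separated subset of $\cM_t$. The balls of radius $\eps/3$ around its points are disjoint. By Lemma~\ref{lem:lower}, each has mass at least $\exp(-I_{t-\tau}(\eps)-o(\ell^{1+d/2}))$ under $(S_{t-\tau})_\#\gamma$. This bounds the size of the subset, and hence the covering number. Letting $\tau\to0$ gives the upper bound in \eqref{eq:entropy} for each fixed $t$. It is uniform in $t\ge t_0$, because $\cM_t$ is decreasing and $t^{-d/2}$ can be approximated uniformly by a step function with finitely many steps.

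The lower bounds in \eqref{eq:entropy} and \eqref{eq:maxball} now follow from $\cN(\cM_t,\eps)\sup_z\cP_t(B(z,\eps))\ge1$.

Finally, for $a\in\cO_{R'}$ and $t\ge t_0+\delta$, write $S_ta=S_{t_0}x$ with $x=S_{t-t_0}a\in\cM_\delta\cap\cO_{R'}$. These points $x$ form a smooth set, and $B(x,\rho)\subset\cO_R$ for a common $\rho>0$. Lemma~\ref{lem:lower} at time $t_0$ gives the lower bound in \eqref{eq:cross}. The upper bound is contained in \eqref{eq:maxball}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:valid}}\label{app:valid}

\begin{proof}
Condition on the shuffled lists. This fixes the matching and the set $\mathcal I$ of matched calibration positions. The labeled positions form a uniform $n$-subset, and the position of $U$ is uniform and independent of them.

If $\hat q=\infty$, coverage holds. Otherwise condition also on $K$ and on $U$ being matched. The partner $i$ of $U$ is then uniform in $\mathcal I$. The matched labeled positions form an independent uniform $K$-subset $\mathcal L\subset\mathcal I$. Let $q$ be the $K_\alpha$-th smallest error in $\mathcal L$.

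Given $i\in\mathcal L$, the error at $i$ is at most $q$ with probability at least $K_\alpha/K$. Given $i\notin\mathcal L$ and the set $\mathcal L\cup\{i\}$, the position $i$ is uniform in that set, so the probability is at least $K_\alpha/(K+1)$. Both numbers are at least $1-\alpha$. Finally, $\err(U)$ exceeds the error at its partner by at most $L\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:function}}\label{app:function}

For $t\ge t_0+\delta$, $D_t(\eps)$ is at least a fixed multiple of $\ell^{1+d/2}$. So the error terms in Theorem~\ref{thm:info} are $o(D_t)$, uniformly in $t$.

\begin{proof}[Proof of (a)]
Fix $R'\in(R_0,R)$. Call a test-time state \emph{typical} if its initial condition lies in $\cO_{R'}$. Take a maximal $(\eps/2)$-separated set $\{z_j\}$ in $S_t(\cO_{R'})$, and partition $S_t(\cO_{R'})$ into cells $V_j\subset B(z_j,\eps/2)$. The balls $B_j=B(z_j,\eps/5)$ are disjoint, and every point of $B_j$ is within $\eps$ of every point of $V_j$. By \eqref{eq:cross} and \eqref{eq:maxball}, for all $j$,
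\[
\cP_{t_0}(B_j)\ge\theta_0=e^{-I_{t_0}-o(D_t)},\qquad\Prob(U\text{ is typical},\ U\in V_j)\le\theta_1=e^{-I_t+o(D_t)}.
\]
If $R=\infty$, these bounds follow by applying Theorem~\ref{thm:info} with $R'+1$ in place of $R$, at the cost of a constant factor.

The assumptions give $m_0\theta_0\to\infty$. Since $m_1/m_0\le2(\log n)/n$, they also give $m_1\theta_1=o(m_0\theta_0)$. Condition on a given test-time state being typical and lying in $V_j$. By Markov's inequality, with probability $1-o(1)$ the cell $V_j$ holds fewer than $m_0\theta_0/2$ typical states. By Chebyshev's inequality, with probability $1-o(1)$ the ball $B_j$ holds at least $m_0\theta_0/2$ calibration states.

All typical states in cells with these two properties can be matched simultaneously. A maximum matching therefore leaves an expected fraction at most $1-\cP_0(\cO_{R'})+o(1)$ of the test-time states unmatched. Letting $R'\uparrow R$ shows that this expected fraction tends to zero. By symmetry it equals the probability that $U$ is unmatched.

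Given the shuffled lists, $K$ is hypergeometric with mean $n|\mathcal I|/m_0\ge(1-o_\Prob(1))\log n$, and its variance is at most its mean. So $K\to\infty$ in probability. Since $m_1\to\infty$, a fraction at least $1-\alpha+\iota-o_\Prob(1)$ of the test-time states have error at most $q^\ast_\iota$. Hence a fraction at least $1-\alpha+\iota-o_\Prob(1)$ of $\mathcal I$ has error at most $q^\ast_\iota+L\eps$. By Chebyshev's inequality the same holds for a uniform $K$-subset of $\mathcal I$. Thus $\hat q\le q^\ast_\iota+2L\eps$ with probability $1-o(1)$.

Whenever $\hat q$ is finite, it is at most $\max_{i\le n}\err(X_i)+L\eps$. By Proposition~\ref{prop:valid}, the latter radius has coverage at least $1-\alpha-o(1)$. It does not depend on $\alpha$, so its coverage tends to one.
\end{proof}

\begin{proof}[Proof of (b)]
Let $E=\{u:\dist(u,\cM_t)<\eps\}$. By \eqref{eq:entropy} and \eqref{eq:maxball},
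\[
\cP_{t_0}(E)\le\cN(\cM_t,\eps)\sup_z\cP_{t_0}(B(z,2\eps))=e^{-(1+o(1))D_t},
\]
so $n\cP_{t_0}(E)\to0$. Define
\[
\err'(u)=\err(u)+\tfrac L2\big(\eps-\dist(u,\cM_t)\big)_+ .
\]
This function is $L$-Lipschitz. It is the error of the surrogate that equals $S_\delta u+\err'(u)e_1$ on $E$ and $\hat S(u)$ elsewhere.

Run the rule for both surrogates with the same data and randomness. Unless a labeled input lies in $E$, the two radii agree. Since $U\in\cM_t$, we have $\err'(U)=\err(U)+L\eps/2$. Validity for the modified surrogate gives
\[
1-\alpha\le\Prob\big(\hat q\ge\err(U)+L\eps/2\big)+n\cP_{t_0}(E).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:reverse}]
Exchanging the two times in the first display of the last proof shows that $\cP_t\{u:\dist(u,\cM_{t_0})<\eps\}\le\iota$ for small $\eps$. Repeat the argument with $\err'=\err+\frac L2\min\{\eps,\dist(\cdot,\cM_{t_0})\}$. This modification vanishes at every calibration input, whatever the value of $n$.
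\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

\begin{proof}
Let $\Phi(u)$ be the vector of grid values of $(u,S_\delta u)$, divided by $\varsigma$. For the input marginals, omit $S_\delta u$; the proof is otherwise the same. We write $|\cdot|$ for the Euclidean norm.

\paragraph{Comparing the grid with function space}
Fix $\eta\in(0,1/4)$. For large $p$ and all $u,u'\in\cM_{t_0}$:
\begin{enumerate}
\item[(G1)] $|\Phi(u)-\Phi(u')|\le C_3\sqrt p\,\|u-u'\|$;
\item[(G2)] if $|\Phi(u)-\Phi(u')|\le p^\eta$, then $\|u-u'\|\le p^{-1/2+2\eta}$;
\item[(G3)] $\Phi(u)$ is within $1/p$ of a fixed subspace $\mathcal E$ of dimension at most $p^\eta$.
\end{enumerate}
Property (G1) follows from the Sobolev embedding and the Lipschitz continuity of $S_\delta$. For the other two, truncate all Fourier series at frequency $p^{\eta'}$, where $\eta'=\eta/(2k+2d)$. As $\cM_{t_0}$ is smooth and forward invariant, the remainders decay faster than any power of $p$ in $H$, and hence uniformly on $\Omega$. The truncations span a space of dimension $O(p^{d\eta'})$, which gives (G3). For a truncated field $w$, discrete orthogonality shows that its grid norm is a constant multiple of $\sqrt p\,\|w\|_{L^2}$. Also $\|w\|\le Cp^{k\eta'}\|w\|_{L^2}$. This gives (G2).

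\paragraph{Densities and small balls}
Write the test observation as $Z/\varsigma=\Phi(U)+g$, with $U\sim\cP_t$ and an independent standard Gaussian vector $g$. Put $\Delta(u)=\Phi(u)-\Phi(U)$. For a probability measure $\mu$ on $\cM_{t_0}$, let
\[
\mathcal L(\mu)=\int\exp\big(\langle g,\Delta(u)\rangle-\tfrac12|\Delta(u)|^2\big)\,d\mu(u).
\]
Then $(dQ/dP)(Z)=\mathcal L(\cP_t)/\mathcal L(\cP_{t_0})$. We claim that, conditionally on $U$ and for each such $\mu$,
\begin{equation}\label{eq:sandwich}
p^{-1}\mu\big(B(U,C_3^{-1}p^{-1/2})\big)\le\mathcal L(\mu)\le p\,\mu\big(B(U,p^{-1/2+2\eta})\big)+e^{-p^\eta}
\end{equation}
with probability $1-o(1)$, where the $o(1)$ does not depend on $U$ or $\mu$.

For the lower bound, restrict the integral to the smaller ball. There $|\Delta|\le1$ by (G1). By Jensen's inequality, the integral is at least the mass of the ball times $\exp(\langle g,\bar\Delta\rangle-1/2)$, where $\bar\Delta$ is the mean of $\Delta$ over the ball. Since $|\bar\Delta|\le1$, this factor exceeds $1/p$ with probability $1-o(1)$.

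For the upper bound, note that the integrand has expectation one over $g$. So (G2) and Markov's inequality bound the part with $|\Delta|\le p^\eta$ by the first term. With probability $1-o(1)$, we have $|g|\le p/2$ and the projection of $g$ onto $\mathcal E$ has norm at most $p^\eta/4$. On this event (G3) gives $\langle g,\Delta\rangle\le p^\eta|\Delta|/4+1$ for all $u$. Where $|\Delta|>p^\eta$, the integrand is then at most $\exp(1-p^{2\eta}/4)\le e^{-p^\eta}$. This proves \eqref{eq:sandwich}.

\paragraph{Evaluating the masses}
A cover of $\cM_t$ by balls of radius $\eps/2$ shows that, for every $\theta>0$,
\[
\Prob\big(\cP_t(B(U,\eps))\le\theta\big)\le\theta\,\cN(\cM_t,\eps/2).
\]
With \eqref{eq:entropy} and \eqref{eq:maxball}, this gives $\log\cP_t(B(U,\eps))=-I_t(\eps)+o_\Prob(\ell^{1+d/2})$. Letting $R'\uparrow R$ in \eqref{eq:cross} gives $\log\cP_{t_0}(B(U,\eps))=-I_{t_0}(\eps)+o_\Prob(\ell^{1+d/2})$. Both statements are uniform in $t$.

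Insert them into \eqref{eq:sandwich}. The factors $p^{\pm1}$ and the term $e^{-p^\eta}$ are negligible on this scale, and $\eta$ is arbitrary. Hence
\[
\log\mathcal L(\cP_s)=-I_s(p^{-1/2})+o_\Prob\big((\log p)^{1+d/2}\big),\qquad s\in\{t_0,t\}.
\]
Subtracting the two expressions proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

\begin{proof}
Write $D=D_t(p^{-1/2})$.

\paragraph{Validity}
This is the argument of \cite{crc}. If $\alpha'\le0$, then $\hat q=\infty$. Otherwise draw an extra $Z_{n+1}\sim P$. Let $\tilde q$ be the least $q\ge0$ with $\sum_{i\le n+1}w(Z_i)\ind\{\err(Z_i)>q\}\le(n+1)\alpha'$. Since $w\le\Gamma$, we have $\tilde q\le\hat q$. By exchangeability,
\[
\E\big[w(Z_{n+1})\ind\{\err(Z_{n+1})>\hat q\}\big]\le\E\big[w(Z_{n+1})\ind\{\err(Z_{n+1})>\tilde q\}\big]\le\alpha'.
\]
The measure $Q-wP$ is nonnegative and has mass $\alpha-\alpha'$. So the miscoverage under $Q$ is at most $\alpha$.

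\paragraph{Above the threshold}
For large $p$ we have $\log\Gamma\ge(1+\eta/2)D$. If $R<\infty$, Theorem~\ref{thm:ratio} gives $1-\E_Pw\le Q(dQ/dP>\Gamma)\to0$. If $R=\infty$, then $P$ and $Q$ dominate $\gamma(\cO_{R'})$ times the corresponding laws for any finite $R'>R_0$. As $\E_Pw=\int\min\{dQ,\Gamma\,dP\}$, we get $\E_Pw\ge\gamma(\cO_{R'})-o(1)$. Letting $R'\to\infty$ shows again that $\E_Pw\to1$.

Thus $\alpha'\to\alpha$. The variables $w(Z_i)\ind\{\err(Z_i)>q^\ast_\iota\}$ have mean at most $\alpha-\iota$ and variance at most $\Gamma=o(n)$. By Chebyshev's inequality, $q^\ast_\iota$ satisfies the constraint in \eqref{eq:wcp} with probability $1-o(1)$. A finite $\hat q$ is at most $\max_i\err(Z_i)$. So this maximum has coverage at least $1-\alpha-o(1)$ for every $\alpha$, which completes (a).

\paragraph{Below the threshold}
Let $E=\{x:\log(dQ_X/dP_X)(x)>(1-\eta/2)D\}$. Then $Q_X(E)\to1$ by Theorem~\ref{thm:ratio}, while $nP_X(E)\le e^{-\eta D/2}\to0$. Modify the surrogate by adding a constant $c$ to every output coordinate on $E$. The radius is unchanged unless a calibration input lies in $E$. On $E$, the modified error is at least $c-\err$. Validity for the modified surrogate gives
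\[
1-\alpha\le\Prob\big(\hat q\ge c-\err(Z)\big)+nP_X(E)+1-Q_X(E).
\]
Letting $c\to\infty$ proves (b).
\end{proof}

\end{document}
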